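\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Learning a Spatial Field in Nearly Minimum Time with Any Number of Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $k$ robots leaves a depot, takes noisy measurements of a planar Gaussian Process (GP) with squared-exponential kernel, and returns. The posterior variance must end up below a given threshold at every point of the environment, and the last robot should return as early as possible. Earlier algorithms have large constant approximation ratios, established under the assumption that distant points are uncorrelated. We give a deterministic algorithm with mission time at most $(1+\eps)\OPT+3\eta$, where $\eta$ is the duration of one measurement. The threshold is not relaxed, the kernel is not truncated, and the environment may be nonconvex or disconnected. For fixed $\eps$ and fixed model parameters, the running time is polynomial in the size of the environment and in $k$. Polynomial dependence on $1/\eps$ is impossible unless $\mathrm{P}=\mathrm{NP}$.
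\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{aps} of soil nutrients, pollutants and radiation are built from noisy point measurements, which robots are well suited to collect. When the field is modeled as a Gaussian Process (GP) with known hyperparameters, the Mean Square Error (MSE) of the map depends only on where the measurements are taken. One can therefore ask in advance for the fastest mission that brings the MSE below a threshold $\Delta$ everywhere.

Suryan and Tokekar~\cite{ST} posed two versions of this question:
\begin{enumerate}
\item minimize the travel and measurement time of one robot;
\item minimize the largest such time among $k$ robots that share a depot.
\end{enumerate}
They stated approximation ratios $c$ and $c+2$, where $c$ is a large constant that depends on the noise and the threshold. Dutta et al.~\cite{DWTS} refuted the lower bound behind these ratios. They recovered constant ratios by assuming that distant points are uncorrelated.

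The algorithms in both papers certify each point using a single nearby measurement location. An optimal plan may combine many locations, and a large team can even extrapolate into regions that no robot visits. To approach the optimum, an algorithm must account for both effects, and it must choose the locations and the routes together. Our contributions are:
\begin{itemize}
\item a polynomial-time algorithm with mission time at most $(1+\eps)\OPT+3\eta$ for both versions, where $\eta$ is the time of one measurement and $k$ is part of the input (Theorem~\ref{thm:main});
\item a locality bound for the untruncated kernel, which takes the place of the refuted lower bound (Lemma~\ref{lem:local}); and
\item a proof that the running time cannot be polynomial in $1/\eps$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\end{itemize}
The ratio is thus at most $1+2\eps$ whenever $\OPT\ge3\eta/\eps$, and at most $4+\eps$ on every instance. The model parameters affect only the running time. The degree of the polynomial is very large, so the result concerns approximability, and we report no experiments.

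Section~\ref{sec:rel} covers earlier work and background. Section~\ref{sec:alg} states the problem and develops the algorithm, and Section~\ref{sec:con} concludes.

\section{Related Work and Background}\label{sec:rel}
\subsection{Stationary Sensor Placement}
The planners in~\cite{ST} start from a cover of the environment by disks, with a stated ratio of $18\alpha^2$ for the number of locations, where $\alpha>1$ is a parameter. Dutta et al.~\cite{DWTS} use a hexagonal cover of a convex environment and obtain the ratio $3r_{\max}^2/r_{\min}^2+\eps$. Here $r_{\max}$ is the assumed correlation range and $r_{\min}$ is the radius certified by one measurement. We do not solve a separate placement problem, since a smallest set of locations need not give the fastest tours.

\subsection{Mobile Sensing}
Under the same assumptions, Dutta et al.\ obtain the ratio $70.2\,r_{\max}/r_{\min}+\eps$ for the length of a single tour, and they leave teams to future work. Jakkala et al.~\cite{JAOA} treat nonstationary kernels and nonconvex environments. Their approximation guarantees refer to a covering problem in which each evaluation point is certified by one measurement. See~\cite{survey} for a recent overview. To our knowledge, no earlier work obtains a ratio close to one for mission time.

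\subsection{Sensing with Multiple Robots}
The team algorithm of~\cite{ST} splits a single tour, following Frederickson et al.~\cite{FHK}, which loses a constant factor. For a prescribed point set and a fixed number of robots, Monroe and Mount~\cite{MM} give an approximation scheme. Sitters~\cite{Sit} reduces Euclidean capacitated vehicle routing to covering points by many paths with common endpoints, and obtains a scheme with running time $n^{O(\log\log n)}$.

Our pooling of robots in Section~\ref{sec:pool} is in the spirit of Sitters' reduction. Section~\ref{sec:place} uses the grid shifting of Hochbaum and Maass~\cite{HM}. Section~\ref{sec:route} builds on Arora's recursive cuts, portals and noncrossing connection patterns~\cite{Aro}. It also rounds the flow through the portals, which keeps the running time polynomial in $k$.

\subsection{Gaussian Processes}
We choose units in which the signal variance and the length scale equal one. The kernel is then $e^{-|x-y|^2/2}=\langle\phi(x),\phi(y)\rangle$, where $\phi(y)\in\ell^2$ has the standard coordinates~\cite{SHS}
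\begin{equation}\label{eq:feat}
\phi_{ij}(y)=e^{-|y|^2/2}\,y_1^iy_2^j/\sqrt{i!\,j!},\qquad i,j\ge0.
\end{equation}
We have $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(y)\|\le|x-y|$. Measurements have independent Gaussian noise of variance $\omega^2>0$. We write $B(x,r)$ for the closed disk of radius $r$ about $x$.

\subsection{Mean Square Error}
After $\mu_j$ measurements at each point $x_j$, the MSE at $x$ is the posterior variance~\cite{RW}. It has the two ridge regression forms
\begin{align}
v(x)&=\min_a\Big\|\phi(x)-\sum_ja_j\phi(x_j)\Big\|^2+\omega^2\sum_j\frac{a_j^2}{\mu_j}\label{eq:var}\\
&=\langle\phi(x),\Sigma\,\phi(x)\rangle,\label{eq:op}
\end{align}
where $\Sigma=(I+\omega^{-2}\sum_j\mu_j\phi(x_j)\phi(x_j)^{\top})^{-1}$. The posterior covariance is $\langle\phi(x),\Sigma\phi(y)\rangle$.

The two forms also agree for real weights $\mu_j>0$, and for arbitrary vectors in place of the $\phi$'s. Points of weight zero are omitted. We write $v_X$ for the variance given a multiset $X$, and we count the points of $X$ with repetition.

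\section{Algorithms}\label{sec:alg}
The environment $U\subset\R^2$ is a nonempty finite union of points, segments and triangles with rational vertices. Measurements are allowed in a region $W\supseteq U$, which is either the whole plane or a finite union of rational triangles. In particular, one may take $W=U$. We assume that $W$ has no arbitrarily thin parts: for all $y\in W$ and $0<r\le1$, the set $W\cap B(y,r)$ contains a disk of radius $\rho r$.

The numbers $\omega^2,\eta,\rho>0$ and $\Delta\in(0,1)$ are fixed rationals. The depot is the origin, and $D=2+\lceil\max_{x\in U}|x|\rceil$. As in~\cite{ST}, robots move freely in the plane at unit speed.

\begin{problem}[Minimum time]\label{prob}
A \emph{plan} consists of $k$ closed tours from the depot, with measurements at points of $W$ along them. The time of a tour is its length plus $\eta$ times its number of measurements. The \emph{makespan} is the largest time of a tour. Find a plan of minimum makespan whose measurements $X$ satisfy $v_X(x)\le\Delta$ for all $x\in U$.
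\end{problem}

This is Problem~3 of~\cite{ST}, and the case $k=1$ is their Problem~2. Let $\OPT$ denote the optimal makespan.

We assume that $1/\eps\ge10$ is an integer. The letter $C$ denotes numbers that depend only on $\omega,\eta,\rho,\Delta$. A \emph{constant} may also depend on $\eps$. An \emph{$h$-net} of a set is formed by taking one rational point of the set from each closed square that meets it, in a grid of mesh $1/\lceil2/h\rceil$. Every point of the set is within $h$ of the net. Euclidean lengths are compared to inverse polynomial accuracy, which changes the final makespan by at most $\eps\eta$.

\subsection{Necessary and Sufficient Conditions}
\begin{lemma}\label{lem:basic}
Let $n$ be the number of measurements.
\begin{enumerate}
\item[(a)] Adding measurements does not increase $v$.
\item[(b)] $|v(x)-v(x')|\le2|x-x'|$.
\item[(c)] Moving each measurement by at most $h$ changes $v(x)$ by at most $2h\sqrt n/\omega$.
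\item[(d)] If $v_X(x)\le\Delta$, then $\sum_{y\in X}e^{-|x-y|^2}\ge\omega^2(1-\Delta)$.
\item[(e)] Taking $n_0=\lceil4\omega^2/\Delta\rceil$ measurements at $y$ gives $v\le\Delta/2$ on $B(y,\Delta/8)$.
\end{enumerate}
Parts (a)--(c) also hold for real weights with sum $n$.
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:var}. Since $v\le1$, the Cauchy--Schwarz inequality shows that the minimizer has $\sum|a_j|\le\sqrt n/\omega$. By the triangle inequality, $\sqrt v$ changes by at most $|x-x'|$ in (b) and at most $h\sqrt n/\omega$ in (c). The change in $v$ is at most twice as large.

For (d), write $1-v_X(x)=\mathbf k^\top(\mathbf K+\omega^2I)^{-1}\mathbf k\le|\mathbf k|^2/\omega^2$, where $\mathbf K$ is the kernel matrix of $X$ and $\mathbf k$ is the vector of covariances with $x$. For (e), averaging gives $v(y)\le\omega^2/n_0\le\Delta/4$, and (b) applies.
\end{proof}

By (e), $CD^2$ measurements in $U$ suffice. Hence
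\begin{equation}\label{eq:crude}
\eta\le\OPT\le CD^3,
\end{equation}
and $\OPT\le2D+\eta$ if $k\ge CD^2$. The optimum is attained, by compactness.

The next lemma shows that distant measurements matter little unless there are very many of them.

\begin{lemma}[Locality]\label{lem:local}
Let $w\ge1$. If $|X\cap B(x,r)|\le r^{10}$ for all $r\ge w$, then
\[
v_{X\cap B(x,w)}(x)\le v_X(x)+Cw^{-1/2}.
\]
\end{lemma}
\begin{proof}
Take $x=0$, list $X$ with repetition, and let $a$ minimize~\eqref{eq:var}. Then $\sum a_j^2\le\omega^{-2}$. Summing over annuli of unit width gives
\begin{equation}\label{eq:tail}
\sum_{|x_j|>w}e^{-|x_j|/2}\le Cw^{-1/2}.
\end{equation}
We damp the coefficients gradually. Put $a_j(t)=a_je^{-t|x_j|^2/2}$ and $F_t(u)=1-\sum_ja_j(t)e^{iu\cdot x_j}$. For a standard normal vector $\xi\in\R^2$,
\[
\mathcal E(t):=\Big\|\phi(0)-\sum_ja_j(t)\phi(x_j)\Big\|^2=\E|F_t(\xi)|^2 .
\]
Let $0<t\le1/w$. At most $t^{-10}$ points lie in $B(0,1/t)$, and the others satisfy $t|x_j|^2\ge|x_j|$. Thus $\sum_je^{-t|x_j|^2}\le Ct^{-10}$, and Cauchy--Schwarz gives $|F_t|^2\le Ct^{-10}$ everywhere.

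Since $F_{2t}(u)=\E F_t(u+\sqrt t\,\xi)$, Jensen's inequality gives $\mathcal E(2t)\le\E|F_t(\sqrt{1+t}\,\xi)|^2$. On the disk $|u|^2\le2/\sqrt t$, the density of $\sqrt{1+t}\,\xi$ is at most $e^{\sqrt t}$ times that of $\xi$. Its mass outside this disk is at most $e^{-1/(2\sqrt t)}$. Therefore
\begin{align*}
\mathcal E(2t)&\le e^{\sqrt t}\mathcal E(t)+Ct^{-10}e^{-1/(2\sqrt t)}\\
&\le e^{\sqrt t}\big(\mathcal E(t)+C\sqrt t\big).
\end{align*}
Apply this for $t=2^{-i}/w$, $i\ge1$. These values of $\sqrt t$ sum to less than $3w^{-1/2}$, and $\mathcal E(t)\to\mathcal E(0)\le1$ as $t\to0$. Hence $\mathcal E(1/w)\le\mathcal E(0)+Cw^{-1/2}$.

Finally, set $a_j(1/w)$ to zero whenever $|x_j|>w$. By~\eqref{eq:tail}, the deleted coefficients have absolute sum at most $Cw^{-1/2}$, so the first term of~\eqref{eq:var} grows by at most $Cw^{-1/2}$. Neither damping nor deletion increases the second term.
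\end{proof}

Localizing and discretizing a plan introduce small errors, while an optimal plan may meet the threshold with equality. Three extra measurements create a margin throughout a disk of any fixed radius. The proof is in the Appendix.

\begin{lemma}[Margin]\label{lem:three}
For $R\ge1$ and $0<s\le1/2$ there is a computable $\delta\in(0,\Delta/8]$ with the following property. For every multiset $X$ and point $y$, the square $y+[-s,s]^2$ contains a set $Y$ of three points such that $v_{X+Y}(x)\le\Delta-4\delta$ for all $x\in B(y,R)$ with $v_X(x)\le\Delta$.
\end{lemma}

\begin{lemma}\label{lem:slack}
For every constant $w_0$ there is a constant $\delta\in(0,\Delta/8]$ with the following property. Every instance has a feasible plan of makespan at most $(1+10\eps)\OPT+3\eta$ whose measurements $X$ satisfy $v_X(x)\le\Delta-4\delta$ at each $x\in U$ within distance $w_0$ of $X$.
\end{lemma}
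\begin{proof}
On each tour of an optimal plan, mark the first measurement. Then repeatedly mark the first measurement that starts at least $\eta/\eps$ after the last marked one. A tour has at most $1+\eps\OPT/\eta$ marks, and every measurement is within distance $\eta/\eps$ of a mark.

Let $r=\min(1,\eps\eta)$. Within distance $r$ of each mark, $W$ contains an axis-parallel square of side $\rho r$. Apply Lemma~\ref{lem:three} to this square and the optimal measurements, with $R=w_0+\eta/\eps+3$. Visit the three points by round trips from the mark, at a cost of at most $3\eta+6\eps\eta$. Since $\eta\le\OPT$, each tour gains at most $3\eta+10\eps\OPT$. Every point within $w_0$ of an old or new measurement is within $R$ of the center of one of the squares, so Lemma~\ref{lem:basic}(a) finishes the proof.
\end{proof}

\subsection{Pooling the Robots}\label{sec:pool}
We next replace the $k$ individual time limits by a constant number of limits on averages. Given a time $T$, put $q=\eps^{-2}$ and $b=T/q$. The \emph{waypoints} are the points of $\eps b\Z^2\cap B(0,T)$. An \emph{itinerary} is a sequence $\tau=(p_0,\dots,p_q)$ of waypoints with $p_0=p_q=0$ and $|p_j-p_{j-1}|\le2b$. Its \emph{legs} are the pairs $(\tau,j)$ with $1\le j\le q$. The total number $c$ of legs depends only on $\eps$.

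A \emph{pooled plan} specifies integers $k_\tau\ge0$ with sum $k$. For each leg $(\tau,j)$ it specifies $k_\tau$ walks from $p_{j-1}$ to $p_j$, with measurements along them at points of $W\cap B(p_{j-1},3b)$. Its \emph{load} is the maximum, over $\tau$ with $k_\tau>0$, of the total time of the walks of $\tau$ divided by $k_\tau$.

\begin{lemma}\label{lem:pool}
(a) A plan of makespan at most $T$ gives a pooled plan with the same measurements and load at most $(1+2\eps)T$. Each measurement is within $2b$ of the start of its leg, and itinerary $\tau$ has $n_\tau\le k_\tau T/\eta$ measurements.

(b) If $\eta\le b$, a pooled plan of load $\lambda$ can be converted in polynomial time into a plan with the same measurements and makespan at most $(1+14\eps)\lambda+2\eps T$.
\end{lemma}
\begin{proof}
(a) Let robots wait at the depot after finishing. Split each tour at the times $jb$, and assign each measurement to the part in which it starts. At each split, insert a round trip to the nearest waypoint, of length at most $2\eps b$. These waypoints form the robot's itinerary.

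(b) Consider a walk of leg $(\tau,j)$ with time $t>\eps T$. Divide its duration into at most $2t/(\eps T)$ intervals of length at most $\eps T$. For each interval in which measurements start, form a loop that goes from $p_{j-1}$ to the first of them, follows the walk to the last, and returns. A loop takes time at most $\eps T+\eta+6b\le2\eps T$. Replace the walk itself by a straight segment, of length at most $2b\le2\eps t$. The loops and the segment together take time at most $t+6b\cdot2t/(\eps T)+2\eps t=(1+14\eps)t$.

All walks and loops now take time at most $2\eps T$. Distribute the walks of $\tau$ among its $k_\tau$ robots one leg at a time, giving longer walks to robots with less work so far. Then give each loop to a robot of $\tau$ that currently has the least work. This is possible because all these robots pass through the base of the loop. Both steps keep the workloads within $2\eps T$ of one another, and the final average is at most $(1+14\eps)\lambda$.
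\end{proof}

\subsection{Placement of Measurements in Blocks}\label{sec:place}
Let $k_0$ be the constant of Lemma~\ref{lem:many} below, whose proof does not use this subsection. We choose further constants in the following order, with $C$ sufficiently large.
\begin{enumerate}
\item An integer $w_0$ such that $w_0^7\ge Cc/\eps$ and
\begin{equation}\label{eq:w0}
\sum_{i\ge0}(w_0+i+1)^{10}e^{-(w_0+i)^2}<\omega^2(1-\Delta).
\end{equation}
\item The margin $\delta$ given by Lemma~\ref{lem:slack}.
\item An integer $w\ge w_0$ for which the error in Lemma~\ref{lem:local} is at most $\delta$.
\item $K=\max(n_0,w^{10})$, and a positive rational $h\le\min(1,\eps\eta,\delta\omega/w^5)/2$.
\item An integer $L\ge Ccw^4/\eps$.
\item A sufficiently large $D_0$.
\end{enumerate}

The \emph{test points} form a $(\delta/2)$-net of $U$. The \emph{sites} are the test points together with an $h$-net of $W\cap[-T,T]^2$. For a shift $u\in\{0,\dots,L-1\}$, the \emph{blocks} are the translates of $(0,L]^2$ by $(u,u)+L\Z^2$. A block contains at most a constant number of sites.

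\begin{lemma}\label{lem:blocks}
Suppose $D\ge D_0$ and $k<k_0D^8$. There are an integer $T$ with
\[
D\le T\le(1+10\eps)\OPT+3\eta+1,
\]
a shift, and a pooled plan of load at most $(1+5\eps)T$ with the following properties. Its measurements $X'$ are at sites, with at most $K$ at each site. For every block $Q$ and test point $x\in Q$,
\begin{equation}\label{eq:block}
v_{X'\cap Q}(x)\le\Delta-2\delta .
\end{equation}
\end{lemma}
\begin{proof}
Take the plan of Lemma~\ref{lem:slack}. Let $X$ be its measurements and $T$ its makespan rounded up. By~\eqref{eq:crude}, $|X|\le kT/\eta\le Ck_0D^{11}$. Lemma~\ref{lem:basic}(d) gives a measurement within $O(\sqrt{\log D})$ of the point of $U$ farthest from the depot. A robot goes there and back, so $T\ge D$ if $D_0$ is large. It follows that $|X|\le k_0T^9/\eta$. For large $D_0$ we therefore have
\begin{equation}\label{eq:room}
4|X|^{1/10}\le b,\qquad w+1\le b.
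\end{equation}
Pool the plan using Lemma~\ref{lem:pool}(a).

Subdivide the blocks into half-open cells of side $1/\lceil12/\Delta\rceil$. These cells do not depend on the shift. In each cell that contains test points, choose one of them as their common \emph{anchor}. By Lemma~\ref{lem:basic}(e), $n_0$ measurements at an anchor establish~\eqref{eq:block} for its whole cell. A disk of radius $r\ge1$ contains at most $Cr^2$ anchors.

\emph{Crowded points.} Call a test point $x$ \emph{crowded} if $|X\cap B(x,r_x)|>r_x^{10}$ for some $r_x\ge w_0$. Fix such a disk for each crowded point. Select disjoint disks $B(x_i,r_i)$ from these greedily, in order of decreasing radius. Every crowded point lies in some $B(x_i,2r_i)$, and its anchor lies in $B(x_i,3r_i)$.

For each $i$, some itinerary has more than $r_i^{10}/c$ measurements in $B(x_i,r_i)$. From one of them, make a round trip to every anchor in $B(x_i,3r_i)$ and measure there $n_0$ times. This takes time at most $Cr_i^3\le\eps\eta r_i^{10}/c$. Since the disks are disjoint, itinerary $\tau$ gains at most $\eps\eta n_\tau\le\eps k_\tau T$ in total.

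\emph{Points near block boundaries.} If $x$ is not crowded, then~\eqref{eq:w0} and Lemma~\ref{lem:basic}(d) give a measurement $y\in X$ within $w_0$ of $x$. Lemmas~\ref{lem:slack} and~\ref{lem:local} then give
\begin{equation}\label{eq:near}
v_{X\cap B(x,w)}(x)\le\Delta-3\delta .
\end{equation}
If $B(x,w+1)$ is not contained in the block of $x$, make a round trip from $y$ to the anchor of $x$ and measure there $n_0$ times. Each anchor is served at most once in this step. A measurement $y$ is thus charged at most $Cw^3$, and only if it is within $2w+1$ of a block boundary.

For a uniformly random shift, this event has probability at most $Cw/L$. For each $\tau$ with $n_\tau>0$, let $f_\tau$ be the fraction of its $n_\tau$ original measurements for which the event occurs. Some shift has $\sum_\tau f_\tau\le Ccw/L$. For that shift, every itinerary gains at most $Ccw^4n_\tau/L\le\eps k_\tau T$.

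\emph{Moving to sites.} Move each measurement of $X$ to a site within distance $h$, using a round trip. Itinerary $\tau$ gains at most $2hn_\tau\le\eps k_\tau T$. Let $x$ be a test point whose anchor has not been served. The at most $w^{10}$ measurements in~\eqref{eq:near} stay in its block, and moving them raises the variance by at most $2hw^5/\omega\le\delta$. Thus~\eqref{eq:block} holds at all test points.

Each test point relies on at most $K$ measurements, so we may discard all but $K$ at each site. By~\eqref{eq:room}, every new or moved measurement is within $b$ of an original measurement of the same leg. It is therefore within $3b$ of the start of that leg. The three steps add at most $3\eps T$ to the load.
\end{proof}

\subsection{Choosing Measurements and Routes Together}\label{sec:route}
Lemma~\ref{lem:blocks} leaves a constant number of choices in each block. After scaling and translation, we have the following problem.

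The square $(0,N]^2$ is divided into unit blocks, open on the left and at the bottom. There are at most $c$ legs. Leg $i$ has rational endpoints $s_i,t_i$ in the square and a multiplicity $k_i\ge1$. Each block has a \emph{menu} of at most $K_1$ entries. An entry is a multiset of at most $K_1$ rational points of the block, each labeled by a leg.

A \emph{solution} selects one entry per block and gives, for each $i$, $k_i$ walks from $s_i$ to $t_i$ that together visit all selected points labeled $i$. Let $n_i$ be the number of these points and $\ell_i$ the total length of these walks.

\begin{lemma}\label{lem:route}
Fix $c$, $K_1$ and a rational $\theta\in(0,1)$. In time polynomial in $N$, the $k_i$ and the input length, one can compute a list of solutions with the following property. For every solution, some listed solution has the same counts $n_i$ and lengths
\[
\ell_i'\le\ell_i+\theta(\ell_i+n_i+k_i)\qquad\text{for all }i.
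\]
\end{lemma}
\begin{proof}
We modify an arbitrary solution so that it interacts simply with a hierarchy of rectangles. We then search over such solutions by dynamic programming.

\emph{Step 1: cuts and gates.} Consider a closed rectangle with integer corners and longer side $s\ge2$. A \emph{cut} divides it along an integer line perpendicular to that side, leaving at most $3s/4$ of the side in each part. There are at least $\lfloor s/2\rfloor\ge s/3$ cuts. Cutting $[0,N]^2$ recursively into unit squares produces a tree in which $s$ shrinks to at most $3s/4$ every two levels. The depth is thus at most some $H=O(\log 2N)$, and $\sum1/s\le4$ over the internal nodes of any downward path.

Put $\Gamma=e^{90c}$. Fix a rational constant $0<\gamma\le\theta/(240c\Gamma)$, and let $m=\lceil(H+1)/\gamma\rceil$. Starting from one end of a cut, place \emph{portals} along it with spacing $d=s/m+\gamma$. There are at most $m$ portals, and each point of the cut is within $d$ of one.

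The \emph{excess} of a vertex in a directed multigraph is its indegree minus its outdegree. An \emph{interface} $(Z,\beta)$ is a finite set $Z$ of points, called \emph{terminals}, with an integer function $\beta$ supported on $Z$. Interfaces are added by uniting the sets and adding the functions. The \emph{root interface} of leg $i$ has $Z=\{s_i,t_i\}$ and $\beta=k_i(1_{t_i}-1_{s_i})$.

Let $A$ be a polynomial bound specified in Step~3. A \emph{gate} is an interface on the portals of one cut such that, for some integer $1\le g\le A$,
\begin{itemize}
\item $\sum|\beta|\le3mg$, and
\item $g$ divides $\beta$ at every portal of the cut except the last.
\end{itemize}
Negatives and restrictions of gates are gates. At most $2^m\binom{4m}{m}\le32^m$ vectors in $\Z^m$ have absolute sum at most $3m$. Since $m=O(\log 2N)$, there are only polynomially many gates.

An interface for leg $i$ is \emph{admissible} for a rectangle $R$ if it is a sum of at most four gates with terminals on $\partial R$ and a restriction of the root interface to some of its points in $R$. There are polynomially many admissible interfaces, and they can be enumerated.

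\emph{Step 2: modifying a solution.} Given a solution, straighten the walks of leg $i$ between their assigned points. This gives a weakly connected directed multigraph with $a_i=n_i+k_i$ straight arcs and length at most $\ell_i$.

We construct a tree of rectangles from the top down. For each node $R$ and leg $i$ we maintain a graph $G_i(R)$ drawn in $R$ and an admissible interface $(Z,\beta)$ such that:
\begin{enumerate}
\item[(i)] the vertices are the terminals and the selected points labeled $i$ in the blocks of $R$;
\item[(ii)] the excess is $\beta$;
\item[(iii)] every weak component contains a terminal.
\end{enumerate}
At the root we use the straightened graph and the root interface.

An integer line at coordinate $j$ \emph{separates} an arc if exactly one end has that coordinate at most $j$. Let $\Phi_i(R)$ count the pairs formed by an arc of $G_i(R)$ and a separating integer line through the interior of $R$. For a cut, let $M_i$ be the number of arcs of $G_i(R)$ that it separates. Average $\sum_iM_i/\Phi_i(R)$ over the cuts, omitting terms with zero denominator. This gives one cut with
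\begin{equation}\label{eq:cut}
M_i\le3c\,\Phi_i(R)/s\qquad\text{for all }i.
\end{equation}

Say this cut is vertical, and fix a leg, writing $M=M_i$. Old vertices and terminals on or to the left of the cut go to the left child. The others go to the right child. Replace each separated arc $(x,y)$ by $(x,p)$ and $(p,y)$, one in each child, where $p$ is a portal within $d$ of the crossing point.

Let the portals be $p_1,\dots,p_J$ in order. Let $z_j$ be the net number of arcs rerouted through $p_j$ from left to right. Set $g=\max(1,\lceil M/m\rceil)$, $r_0=r_J=0$, and
\[
r_j=(z_1+\dots+z_j)\bmod g\in[0,g-1],\qquad 0<j<J.
\]
Add $r_j$ arcs $(p_j,p_{j+1})$ to the left graph and $r_j$ arcs $(p_{j+1},p_j)$ to the right graph. The additional excess at $p_j$ is
\[
\beta_j=z_j+r_{j-1}-r_j
\]
on the left and $-\beta_j$ on the right. For $j<J$ it is divisible by $g$, and $\sum|\beta_j|\le M+2m(g-1)\le3mg$. So the portals used, with these values, form a gate. Add this gate to the inherited left interface and its negative to the inherited right interface.

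Properties (i) and (ii) are preserved. The cut of an ancestor can meet a rectangle only by containing one of its four sides, and each side lies in at most one such cut. Hence the new interfaces are admissible.

For (iii), note that a maximal run of nonzero $r_j$ starts at an index with $z_j\ne0$. In the union of the two child graphs, every portal used is therefore connected to an old vertex. All old connections also survive in the union. Consequently:
\begin{enumerate}
\item[($*$)] In the union, every vertex is connected to a terminal of $R$, and terminals connected in $G_i(R)$ remain connected.
\end{enumerate}
The child graphs share only the terminals of the new gate. A path in the union thus splits at these terminals into paths within single children. This proves (iii) for both children.

\emph{Step 3: the cost of the modification.} Fix a leg and drop its index from $\Phi$. Since $g-1\le M/m$, one cut increases the number of arcs by at most $3M$. It increases the length by at most $2dM+2(g-1)s\le4dM$. By~\eqref{eq:cut}, the children $R',R''$ satisfy
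\begin{align*}
\Phi(R')+\Phi(R'')&\le\Phi(R)+2M(d+1)+2(g-1)s\\
&\le\big(1+18c(1/m+1/s)\big)\Phi(R).
\end{align*}
The product of these factors along a downward path is at most $\Gamma$. Divide $\Phi(R)$ by the product of the factors of its proper ancestors. The resulting value at a node is at least the sum of the values at its children. Induction on the tree now gives, for any nonnegative function $f$ on the internal nodes,
\[
\sum_R\Phi(R)f(R)\le\Gamma\Phi_0\max_{\text{paths}}\sum_{R\in\text{path}}f(R),
\]
where $\Phi_0\le2(\ell_i+a_i)$ is the value at the root.

Take $f=12c(1/m+\gamma/s)$, so that $4dM\le\Phi(R)f(R)$. The total added length is then at most
\[
60c\Gamma\gamma\Phi_0\le\tfrac\theta2(\ell_i+a_i).
\]
Taking $f=9c/s$ shows that the leaves have at most $a_i+36c\Gamma\Phi_0$ arcs in total. Since $\Phi_0\le2Na_i$ and $a_i\le K_1N^2+k_i$, this number is bounded for all legs by an integer $A$ that is polynomial and known in advance. In particular, $g\le A$ at every cut.

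\emph{Step 4: the dynamic program.} A \emph{partial solution} for $R$ selects an entry for each block of $R$. For each leg it has an admissible interface $(Z,\beta)$ and a directed multigraph drawn in $R$ with excess $\beta$. The vertices must include $Z$ and the selected points of that leg. Every connected component of the \emph{drawing}, viewed as a subset of the plane, must meet $Z$.

The \emph{signature} of a partial solution records, for each leg:
\begin{itemize}
\item the interface and the number of selected points;
\item the partition of $Z$ by components of the drawing;
\item the length, with each arc rounded up to a multiple of $\theta/(2A)$.
\end{itemize}
We discard partial solutions in which some rounded length exceeds $2A$. Disjoint paths in a rectangle cannot join alternating pairs of boundary points. Hence the partition is noncrossing on the at most $4m$ gate terminals. Including $s_i$ and $t_i$, there are at most $4^{4m}(4m+2)^2$ possible partitions. So the number of signatures is polynomial.

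For each rectangle we store one partial solution per signature found. In a unit square, admissible interfaces have a constant number of terminals, because portals of a cut are at least $\gamma$ apart. We can therefore enumerate all entries, all admissible interfaces, and all multigraphs with at most $A$ arcs on the terminals and selected points.

For a larger rectangle we try every cut, every pair of stored partial solutions for its two parts, and every choice of admissible interfaces. We keep the union if it is a partial solution with those interfaces. This test and the signature are computed directly from the segments.

We claim that, for every node $R$ of the tree in Step~2, some stored partial solution has the following properties for each leg. It has the interface constructed there. Its count and rounded length equal the totals over the leaves below $R$. Its drawing connects any two terminals that are connected in $G_i(R)$.

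At a leaf this holds by enumeration. At an internal node, take the union of the stored partial solutions given by induction. The excesses of the new gate cancel. By ($*$) and the splitting of paths at that gate, the union connects every terminal of a child to a terminal of $R$, and it makes the required connections between terminals of $R$. It is thus a partial solution. It is not discarded, because each of the at most $A$ leaf arcs has rounded length at most $2$. A partial solution with the same signature is stored, which proves the claim.

\emph{Step 5: recovering walks.} Consider a stored partial solution for $[0,N]^2$ with the root interfaces. Each component of the drawing of leg $i$ contains $s_i$ or $t_i$ and has total excess zero. Hence the drawing is connected. Subdivide the arcs at crossings and at vertices lying on them, and add $k_i$ auxiliary arcs from $t_i$ to $s_i$. The result has an Euler circuit. Removing the auxiliary arcs gives the required $k_i$ walks.

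We list all solutions obtained in this way. Rounding adds at most $\theta/2\le\theta a_i/2$ to the length in Step~3, so the claim gives the stated bound.
\end{proof}

\subsection{Very Large Teams}
Lemma~\ref{lem:blocks} assumes $k<k_0D^8$. Larger teams may save time by extrapolating over long distances. For them we use a convex relaxation and reduce its support, as is standard in optimal experimental design~\cite{Puk}.

\begin{lemma}\label{lem:many}
There is a constant $k_0$ such that, if $k\ge k_0D^8$, a feasible plan of makespan at most $(1+\eps)^2(1+2\eps)\OPT+\eta$ can be found in polynomial time.
\end{lemma}
\begin{proof}
For large $k_0$ we have $\OPT\le2D+\eta$, so an optimal plan measures only in $B(0,D)$. We try all positive multiples $T\le2D+2\eta$ of $\eps\eta$. One of them satisfies $\OPT\le T\le\OPT+\eps\eta$. All weight vectors below have sum at most $\bar n=2k(2D+3\eta)/\eta$.

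\emph{A margin.} For the optimal measurements and $x\in U$, the minimizer in~\eqref{eq:var} has $\sum|a_j|\ge1-\sqrt\Delta$. Hence $\sum a_j^2/\mu_j\ge(1-\sqrt\Delta)^2/\bar n$. Multiplying all weights by $1+\eps$ therefore gives $v\le\Delta-6\zeta$ on $U$, for a known rational $\zeta$ of order $1/(kD)$.

\emph{The relaxation.} Let $P$ be an $h'$-net of $W\cap[-D,D]^2$, where $h'$ is inverse polynomial, $2h'\le\eps\eta$ and $2h'\sqrt{\bar n}/\omega\le\zeta$. For $y\in P$ put
\[
n(y)=\max\big(0,\lfloor(T+\eps\eta-2|y|)/\eta\rfloor\big).
\]
For a vector $z\ge0$ with $\sum_yz_y\le k$, let $v_z$ be the variance for the weights $(1+\eps)z_yn(y)$.

Move each optimal measurement to a point of $P$ within distance $h'$. If a robot takes $n$ measurements, let each of them contribute $1/n$ to $z_y$ at its new position $y$. For the correct $T$, that robot's tour shows that $n(y)\ge n$. Thus $z_yn(y)$ is at least the number of measurements moved to $y$. By Lemma~\ref{lem:basic}(a,c), this $z$ has $v_z\le\Delta-5\zeta$ on $U$.

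\emph{Solving the relaxation.} The coordinates~\eqref{eq:feat} with $i+j>J$ have squared sum
\[
e^{-|y|^2}\sum_{r>J}|y|^{2r}/r!\le2^{-J}e^{|y|^2}.
\]
On $[-D,D]^2$ we can thus approximate $\phi$ within any inverse polynomial error $\chi\le1$ by rational vectors $\tilde\phi$ of dimension $d=O((D^2+\log k)^2)$. As in Lemma~\ref{lem:basic}(c), this changes $\sqrt{v_z}$ by at most $\chi(1+2\sqrt{\bar n}/\omega)$. Choose $\chi$ so that the resulting variance $\tilde v_z$ is within $\zeta$ of $v_z$.

By~\eqref{eq:op}, $\tilde v_z(x)$ is convex in $z$. It is exactly computable at rational $z$, and its gradient is polynomially bounded. We can therefore minimize its maximum over a $\zeta$-net of $U$ to additive accuracy $\zeta$ in polynomial time~\cite{GLS}. Take the smallest $T$ for which the value found is at most $\Delta-3\zeta$. This $T$ is at most $\OPT+\eps\eta$. The corresponding $z$ has $v_z\le\Delta$ on all of $U$, by Lemma~\ref{lem:basic}(b).

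\emph{Rounding.} Pass to a basic nonnegative solution of the linear equations that fix $\sum_yz_y$ and $\sum_yz_yn(y)\tilde\phi(y)\tilde\phi(y)^\top$. This preserves $\tilde v_z$, and hence the bound $v_z\le\Delta$, and it leaves at most $d^2+1$ nonzero entries.

To each $y$ with $n(y)>0$ send $\lceil z_y/(1+\eps)\rceil$ robots, each taking $\lceil(1+\eps)^2n(y)\rceil$ measurements. These counts dominate the weights, so the plan is feasible. It uses at most $k/(1+\eps)+d^2+1$ robots. This is at most $k$ for large $k_0$, since $d^2=O(D^8+\log^4k)$. Each robot needs time at most $(1+\eps)^2(T+\eps\eta)+\eta$.
\end{proof}

\subsection{Finding Nearly Optimal Trajectories for Problem~\ref{prob}}
A multiset of sites in a block \emph{passes} if, at each test point of the block, its posterior variance evaluated to accuracy $\delta/2$ is at most $\Delta-3\delta/2$. A multiset satisfying~\eqref{eq:block} passes. Conversely, if the measurements in every block pass, then $v\le\Delta-\delta$ at all test points, and hence $v\le\Delta$ on $U$.

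\begin{algorithm}
\caption{\textsc{BlockTours}}\label{alg}
\textbf{Input:} The regions $U$ and $W$ and the team size $k$.\\
\textbf{Output:} A feasible plan.
\begin{enumerate}
\item If $k\ge k_0D^8$, return the plan of Lemma~\ref{lem:many}.
\item Otherwise, if $D<D_0$, search exhaustively on a net, as described in the proof of Theorem~\ref{thm:main}.
\item Otherwise, for every integer $T\in[D,CD^3]$, every shift, and every vector $(k_\tau)$ with sum $k$:
\begin{enumerate}
\item Keep the legs with $k_\tau>0$, and cover $[-T,T]^2$ by a square of blocks.
\item Let the menu of a block contain all labeled multisets of its sites that pass, use each site at most $K$ times, and place each point within $3b$ of the start of its leg.
\item Apply Lemma~\ref{lem:route} with $\theta=\eps/(2+2L/\eta+Lq)$.
\item Convert each listed solution using Lemma~\ref{lem:pool}(b).
\end{enumerate}
\item Return the plan of least makespan found.
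\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\omega,\eta,\rho,\Delta$ and $\eps>0$. There is a deterministic algorithm that, for every instance of Problem~\ref{prob}, returns a feasible plan of makespan at most
\[
(1+\eps)\OPT+3\eta .
\]
Its running time is polynomial in the input length, $D$ and $k$.
\end{theorem}
\begin{proof}
We show that Algorithm~\ref{alg} achieves $(1+O(\eps))\OPT+3\eta$, with an absolute implied constant. Rescaling $\eps$ then proves the theorem. Terms of order $\eps\eta$ are absorbed because $\eta\le\OPT$. Step~1 is covered by Lemma~\ref{lem:many}.

In Step~2, the numbers $D$, $k$ and $\OPT$ are bounded by constants. Apply Lemma~\ref{lem:slack} with a constant radius so large that the resulting margin $4\delta'$ holds on all of $U$. The number of measurements in that plan and their distances from the depot are bounded by a constant. Move them to a sufficiently fine net of constant size. By Lemma~\ref{lem:basic}(c), this raises the variance by at most $2\delta'$, and it adds at most $\eps\eta$ of travel per measurement. Enumerate all plans of this bounded size on the net. Apply the numerical test above to all measurements of a plan, with $\delta'$ in place of $\delta$ and a $(\delta'/2)$-net of $U$. Every accepted plan is feasible, and the moved plan is accepted.

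In Step~3 there are polynomially many iterations, since the number of itineraries is constant. The menus have constant size and $N=O(T)$, so each iteration takes polynomial time. Every listed solution is a pooled plan whose measurements pass in all blocks. Also $\eta\le b$ for large $D_0$. Thus every plan produced is feasible.

Consider the iteration that matches Lemma~\ref{lem:blocks}. The pooled plan of that lemma is a solution of the routing problem, with load at most $(1+5\eps)T\le2T$. In the original units, Lemma~\ref{lem:route} lists a solution in which the total time of each itinerary $\tau$ is larger by at most
\begin{align*}
\theta\sum_{\text{legs }i\text{ of }\tau}(\ell_i+Ln_i+Lk_\tau)
&\le\theta k_\tau T\Big(2+\frac{2L}{\eta}+Lq\Big)\\
&=\eps k_\tau T .
\end{align*}
Its load is at most $(1+6\eps)T$. Lemma~\ref{lem:pool}(b) converts it into a plan of makespan $(1+O(\eps))T$. Finally, $T\le(1+10\eps)\OPT+3\eta+1$, and $1\le\eps T$ for large $D_0$.
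\end{proof}

The running time must depend on $D$ if the plan is written out. Indeed, suppose that $U$ is connected and contains the depot. Summing Lemma~\ref{lem:basic}(d) over points of $U$ at distances $0,1,2,\dots$ from the depot shows that every feasible plan has $\Omega(D)$ measurements.

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, the guarantee of Theorem~\ref{thm:main} cannot be achieved in time polynomial in the input length, $D$ and $1/\eps$, even for $k=1$ and $W=\R^2$.
\end{theorem}
\begin{proof}
Deciding whether a connected grid graph on $n$ vertices has a Hamiltonian cycle is NP-complete~\cite{IPS}. Translate one vertex to the origin, scale by $n^2$, and let $U$ be the vertex set. Then $D=O(n^3)$. Take $\eps=1/(10n)$ and let $n$ be large.

If the graph is Hamiltonian, then $\OPT\le n^3+n_0\eta n$, and the returned plan has makespan at most $n^3+n^2/5$. Conversely, a feasible plan with this makespan has $O(n^3)$ measurements. By Lemma~\ref{lem:basic}(d), it passes within $O(\sqrt{\log n})$ of every vertex. It therefore gives a tour of $U$ of length less than $n^3+(\sqrt2-1)n^2$. After shortcutting, such a tour uses only grid edges and is a Hamiltonian cycle.
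\end{proof}

\section{Conclusion}\label{sec:con}
The minimum time needed to learn a squared-exponential field to a prescribed accuracy can be approximated within a factor $1+\eps$, plus the time of three measurements, for a team of any size. The comparison is with the true optimum, which may combine measurements and extrapolate from them.

Our running time is polynomial only for fixed model parameters, and the proofs require positive noise and positive measurement time. We do not know whether the additive term can be removed, or whether the degree of the polynomial can be made independent of $\eps$. The routing argument uses planarity and free motion, so three-dimensional environments and obstacles also remain open here.

\appendix[Proof of Lemma~\ref{lem:three}]
Translate so that $y=0$, and let $Q=[-s,s]^2$. Constants in this proof depend only on $R,s,\Delta,\omega$. Write $\kappa(x,x')=\langle\phi(x),\Sigma\phi(x')\rangle$ for the posterior covariance given $X$. One more measurement at $x'$ reduces the variance at $x$ by
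\begin{equation}\label{eq:gain}
\frac{\kappa(x,x')^2}{v_X(x')+\omega^2}\ge\frac{\kappa(x,x')^2}{1+\omega^2}.
\end{equation}
Since we will take $\delta\le\Delta/8$, only the points of $V=\{x\in B(0,R):\Delta/2\le v_X(x)\le\Delta\}$ need attention.

As $\|\Sigma\|\le1$, in either variable $\kappa$ has the form $\langle g,\phi(\cdot)\rangle$ with $\|g\|\le1$. Such a function is $1$-Lipschitz on $\R^2$. By~\eqref{eq:feat} and Cauchy--Schwarz, it extends to an entire function of $z\in\mathbb C^2$ of modulus at most $e^{|\operatorname{Im}z|^2}$. These bounds do not depend on $X$.

\emph{An interpolation bound.} Let $F$ be entire and real on the real line. Suppose that $|F|\le A$ on the complex disk $|t|\le5$ and that $\max_{[-1,1]}|F|\ge\lambda>0$. Put $\nu=\lceil\log_2(2A/\lambda)\rceil$. Among any $\nu$ points of $[-1,1]$ with pairwise distances at least $\sigma\le1$, one satisfies
\begin{equation}\label{eq:interp}
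|F|\ge\frac{\lambda}{2\nu}\Big(\frac\sigma2\Big)^{\nu}.
\end{equation}
Indeed, Cauchy's estimate gives $|F^{(\nu)}|/\nu!\le A4^{-\nu}$ on $[-1,1]$. The polynomial interpolating $F$ at these points is thus within $A2^{-\nu}\le\lambda/2$ of $F$ on that interval, so its modulus reaches $\lambda/2$. Each Lagrange basis polynomial has modulus at most $(2/\sigma)^\nu$ there, which gives~\eqref{eq:interp}.

\emph{Few candidates fail at a given point.} Fix $x\in V$ and write $x=|x|e$ with $|e|=1$. The function $F(t)=\kappa(x,tRe)$ has $F(|x|/R)\ge\Delta/2$. Apply~\eqref{eq:interp} with equally spaced points of $[0,s/R]$. This gives $\max_Q|\kappa(x,\cdot)|\ge\lambda_0$ for a constant $\lambda_0\in(0,1]$.

Choose an integer $a\ge4\pi/\lambda_0$. Every point of $Q$ is within $\lambda_0/2$ of the curve
\[
\psi(t)=s\,(t,\sin at),\qquad-1\le t\le1,
\]
which lies in $Q$. Hence $F(t)=\kappa(x,\psi(t))$ reaches modulus $\lambda_0/2$ on $[-1,1]$. It is entire and bounded by a constant on $|t|\le5$.

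Take $M$ candidates $y_j=\psi(j/M)$, $1\le j\le M$. By~\eqref{eq:interp}, there are constants $\nu$ and $\beta_0>0$, independent of $M$ and $x$, such that, with $\beta=\beta_0M^{-\nu}$,
\begin{equation}\label{eq:few}
\big|\{j:|\kappa(x,y_j)|<3\beta\}\big|<\nu\qquad\text{for all }x\in V.
\end{equation}

\emph{Three candidates serve all points.} By Cauchy's estimates on the polydisk of radius $4R$, each $\kappa(\cdot,y_j)$ is within $\beta$ on $B(0,R)$ of a real Taylor polynomial $P_j$ of degree $O(\log M)$. Let $I(x)=\{j:P_j(x)^2<4\beta^2\}$. For $x\in V$, \eqref{eq:few} gives $|I(x)|<\nu$, and $j\notin I(x)$ implies $|\kappa(x,y_j)|\ge\beta$.

We use the standard bound on sign patterns: $M\ge2$ real polynomials of degree at most $d$ in two variables realize $O((Md)^2)$ sign vectors in $\{-,0,+\}^M$~\cite[Thm.~6.2.1]{Mat}. Thus there are $O(M^2\log^2M)$ distinct sets $I(x)$. Those with $x\in V$ together contain $O(\nu^3M^2\log^2M)$ triples. For a sufficiently large constant $M$, this is less than $\binom M3$.

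Some triple is therefore contained in no $I(x)$ with $x\in V$. Let $Y$ consist of its three candidates. By~\eqref{eq:gain} and Lemma~\ref{lem:basic}(a), adding $Y$ reduces the variance by at least $\beta^2/(1+\omega^2)$ throughout $V$. Any positive rational
\[
\delta\le\min\Big(\frac\Delta8,\ \frac{\beta^2}{4(1+\omega^2)}\Big)
\]
has the required property, and all constants used are computable.\hfill$\square$

\end{document}
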